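# Accuracy of Variational Bayes in Bilinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The automatic relevance determination model (ARD) in a linear inverse problem, linear neural networks, and matrix factorization are bilinear in two groups of parameters, which the variational Bayes (VB) approach treats as independent. We compare the VB and the Bayes free energies for an arbitrary bilinear map with normal noise and normal priors. Their ratio can be arbitrarily large. However, if the large eigenvalues of one output covariance matrix are charged logarithmically instead of linearly, the VB free energy remains an upper bound and this failure disappears. For the noise-free zero signal, the relaxed bound is at most five times the Bayes free energy, in every dimension and at every sample size. For other signals this holds up to an explicit additive term, and for a fixed model with a realizable truth the factor is asymptotically at most two. We also express the VB learning coefficient exactly, and the Bayes coefficient within a factor of two, by ranks of the bilinear map. For the ARD we determine both coefficients for every lead field without zero columns. Given $M$ sites in general position, $N<M$ sensors, $s<N$ generic sources, and $U\ge2$ time points, the globally optimal VB estimator is consistent, whereas the Bayes posterior is consistent if and only if $M-s\le U(N-s)$.

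## 1 Introduction

The Bayes free energy of a singular model grows like $\lambda\log n$, where the learning coefficient $\lambda$ can be far below half the number of parameters [2]. The variational Bayes (VB) approach [3] replaces this free energy by a tractable upper bound. The resulting loss has been evaluated mostly one model at a time (see the account in [4]). For fully observed linear neural networks (LNNs), the Bayes coefficient, the VB coefficient, and the global VB solution are known [5–7]. The VB approach also recovers $\lambda$ in coordinates in which the Kullback divergence is a monomial [8], but such coordinates are rarely available.

Nakajima and Watanabe [1] observed that the automatic relevance determination model (ARD) used in magnetoencephalography [9] resembles an LNN followed by a fixed lead field matrix. They reduced its VB solution to coupled James-Stein type equations, which decouple for orthogonal lead fields. The effect of general nonorthogonal and ill-posed lead fields was left open. Such lead fields destroy the symmetry on which the results for LNNs rest.

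In this paper, we keep only the property that these models share, bilinearity, and ask how accurate the VB approach is under normal noise and priors. We show that it can overestimate the free energy by an unbounded factor, and that one additional variational matrix removes this failure. Our main bound has an absolute constant and needs no asymptotics. It is purely multiplicative at the zero signal and has an additive term otherwise. We then obtain learning coefficients for general bilinear models, and find exactly how much ill-posedness the Bayes estimation tolerates in the ARD.

Section 2 recalls the VB approach, and Section 3 describes the models. Section 4 defines the relaxed free energy and the ranks. Section 5 contains the theorems. Section 6 discusses their consequences and an algorithm, and Section 7 concludes with the relation to earlier work.

## 2 Variational Bayes Approach

Let $\phi$ be the standard normal prior and $E(w)$ the negative log-likelihood, up to a constant. We write $\langle\cdot\rangle_r$ for the expectation over $r$. The Bayes free energy and the generalized free energy of a trial distribution $r$ are

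$$F=-\log\int e^{-E(w)}\phi(w)dw,\qquad \bar F(r)=\mathrm{KL}(r\|\phi)+\langle E\rangle_r. \tag{1}$$

The minimum of $\bar F$ is $F$, attained at the Bayes posterior. For $w=(a,b)$, the VB free energy $F_{\rm VB}$ is the global minimum of $\bar F$ over products $r(a)r(b)$.

For $X\succeq0$ and $\Sigma\succ0$, put

$$h(X)=\tfrac12\log\det(I+X),\qquad \kappa(\Sigma)=\tfrac12\{\mathrm{tr}(\Sigma-I)-\log\det\Sigma\}. \tag{2}$$

We use four standard facts. Below, $r$ has mean $\mu$ and covariance $\Sigma$, the matrices $X,Y$ are positive semidefinite, and $L$ is any matrix:

$$\mathrm{KL}(r\|\phi)\ge\tfrac12\|\mu\|^2+\kappa(\Sigma),\quad\text{with equality for normal } r, \tag{3}$$

$$h(X)=\min_\Sigma\{\kappa(\Sigma)+\tfrac12\mathrm{tr}(\Sigma X)\}, \tag{4}$$

$$h(X+Y)\le h(X)+h(Y),\qquad h(L^tL)=h(LL^t), \tag{5}$$

$$-\log\int e^{-\|Lw-z\|^2/2}\phi(w)dw=h(L^tL)+\tfrac12\min_w\{\|Lw-z\|^2+\|w\|^2\}. \tag{6}$$

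## 3 Model

### 3.1 Bilinear Inverse Problem

Let $T:\mathbb R^p\times\mathbb R^q\to\mathbb R^D$ be bilinear, and define the matrices $L_b$ and $K_a$ by $T(a,b)=L_ba=K_ab$. We consider

$$y_i=T(a,b)+\varepsilon_i,\qquad i=1,\dots,n, \tag{7}$$

where $a$, $b$, and the $\varepsilon_i$ are independent standard normal vectors. Other known covariances can be absorbed into $T$.

Let $\bar y$ be the sample mean. Measured from a perfect fit of $\bar y$, the negative log-likelihood is

$$E(a,b)=\tfrac n2\|T(a,b)-z\|^2 \tag{8}$$

with $z=\bar y$. If $z$ is instead the true mean $z^*$, then $E$ is $n$ times the Kullback divergence. We call this the noise-free case. We write $F(z)$ and $F_{\rm VB}(z)$ for the free energies of Eq.(8). They are nonnegative, and all ratios refer to this normalization.

### 3.2 Automatic Relevance Determination

Let $V=(v_1,\dots,v_M)$ be an $N\times M$ lead field matrix and $U$ the length of the time series. The ARD in the form given in [1] is

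$$T(a,b)=VX,\qquad X=Ba,\qquad B=\mathrm{diag}(b),\qquad a\in\mathbb R^{M\times U},\quad b\in\mathbb R^M. \tag{9}$$

The $m$-th row $x_m$ of $X$ is the time course of the current at site $m$. Outputs are $N\times U$ matrices with the Frobenius norm.

## 4 Setting

### 4.1 Relaxed Free Energy

Let $r(a)r(b)$ have means $\mu_a,\mu_b$ and covariances $\Sigma_a,\Sigma_b$. The uncertainty of $b$ causes the scaled output covariance

$$\Gamma=n\langle T(a,b-\mu_b)T(a,b-\mu_b)^t\rangle_r.$$

For a $D\times D$ matrix $0\prec\Lambda\preceq I$, define

$$\bar F(r,\Lambda)=\mathrm{KL}(r\|\phi)+\tfrac n2\langle\|T(a,\mu_b)-z\|^2\rangle_r+\tfrac12\mathrm{tr}(\Lambda\Gamma)-\tfrac12\log\det\Lambda. \tag{10}$$

The *relaxed free energy* $G(z)$ is its minimum over products $r$ and over $\Lambda$. Since $\bar F(r,I)=\bar F(r)$, we have $G\le F_{\rm VB}$. The optimal $\Lambda$ is obtained by applying $x\mapsto\min(1,1/x)$ to the eigenvalues of $\Gamma$. Thus an eigenvalue $x>1$ costs $(1+\log x)/2$ instead of $x/2$.

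By Eq.(3), it suffices to consider normal $r$, for which

$$\begin{aligned}\bar F(r,\Lambda)={}&\tfrac12\|\mu_a\|^2+\tfrac12\|\mu_b\|^2+\tfrac n2\|T(\mu_a,\mu_b)-z\|^2\\&+\tfrac n2\mathrm{tr}(\Sigma_aL_{\mu_b}^tL_{\mu_b})+\tfrac n2\mathrm{tr}(\Sigma_bK_{\mu_a}^t\Lambda K_{\mu_a})+\Psi,\end{aligned} \tag{11}$$

$$\Psi=\kappa(\Sigma_a)+\kappa(\Sigma_b)-\tfrac12\log\det\Lambda+\tfrac n2\langle\mathrm{tr}(\Lambda L_b\Sigma_aL_b^t)\rangle_{b\sim\mathcal N(0,\Sigma_b)}. \tag{12}$$

In particular, $G(0)=\min\Psi$.

### 4.2 Ranks

Let $z^*$ be in the image of $T$. A *slicing* consists of nonempty affine subspaces $\mathcal A\subset\mathbb R^p$, $\mathcal B\subset\mathbb R^q$ and a linear subspace $\mathcal C\subset\mathbb R^D$ such that

$$T(\mathcal A\times\mathcal B)\subset z^*+\mathcal C,\qquad T(\mathcal A\times\{b_0\})=\{z^*\}\ \text{ for some } b_0\in\mathcal B. \tag{13}$$

If $\mathcal C=\{0\}$, then $\mathcal A\times\mathcal B$ consists of true parameters, and we call it a *rectangle*. Define

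$$\begin{aligned}\rho&=\min_{\rm rectangles}(\mathrm{codim}\,\mathcal A+\mathrm{codim}\,\mathcal B),\\ \nu&=\min_{\rm slicings}(\mathrm{codim}\,\mathcal A+\mathrm{codim}\,\mathcal B+\dim\mathcal C),\\ \tau&=\min_{\rm slicings}\{\mathrm{codim}\,\mathcal B+\max(\mathrm{codim}\,\mathcal A,\dim\mathcal C)\}.\end{aligned} \tag{14}$$

Then $\nu/2\le\tau\le\nu\le\rho$. When $z^*=0$, we may replace $\mathcal A,\mathcal B$ by their linear spans and take $b_0=0$. In that case, $\nu$ is the real *slice rank* of $T$, and $\rho$ is the *noncommutative rank* of the space of $p\times q$ matrices spanned by the components of $T$ [10].

### 4.3 Summary of Setting

Theorem 1 holds for all $T$, $z$, and $n$. In the other theorems, $T$ and $z^*$ are fixed and $n\to\infty$. The constants in $O(\cdot)$, $\lesssim$, and $\asymp$ may then depend on the model and the truth.

The vector $\xi=\sqrt n(\bar y-z^*)$ is standard normal, and every $x\in\mathbb R^D$ satisfies

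$$\tfrac n4\|x-z^*\|^2-\|\xi\|^2\le\tfrac n2\|x-\bar y\|^2\le n\|x-z^*\|^2+\|\xi\|^2. \tag{15}$$

So each free energy at $\bar y$ lies, up to $\|\xi\|^2$, between its noise-free values at the sample sizes $n/2$ and $2n$. We therefore state the expansions for $z=z^*$, with $n$ real. They hold for $z=\bar y$ with $O_p$ in place of $O$.

We also use two facts from real algebraic geometry [11]. Finite suprema and infima over semialgebraic families are semialgebraic. A positive monotone semialgebraic function of $t\ge1$ lies between $ct^{-k}$ and $Ct^k$ for some positive constants $c,C,k$.

## 5 Theoretical Analysis

### 5.1 Dimension-Free Bound

**Theorem 1.** *For every bilinear $T$, every $n>0$, and every $z\in\mathbb R^D$,*

$$F(z)\le G(z)\le5F(z)+J(z), \tag{16}$$

*where*

$$J(z)=\min_{a,b}\left\{\tfrac n2\|T(a,b)-z\|^2+\tfrac12\|a\|^2+\tfrac12\|b\|^2+h(nL_b^tL_b)+h(nK_a^tK_a)\right\}.$$

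*In particular, $F(0)\le G(0)\le5F(0)$.*

The term $J$ is the cost of representing the signal, and adding unused parameters does not increase it. In the ARD with $s$ active sites, $J(z^*)\le\frac12s(U+1)\log(1+cn)+c$, where $c$ depends only on those sites.

(Proof) Absorbing $\sqrt n$ into $T$ and $z$, we assume $n=1$.

*Step 1: $F\le G$.* Let $K$ be any $D\times q$ matrix. Since $\Lambda\preceq I$,

$$\det(I+KK^t)\le\det(\Lambda^{-1}+KK^t)=\det(I+K^t\Lambda K)/\det\Lambda.$$

Eq.(4) then gives

$$h(K^tK)\le\kappa(\Sigma_b)+\tfrac12\mathrm{tr}(\Sigma_bK^t\Lambda K)-\tfrac12\log\det\Lambda. \tag{17}$$

Integrate out $b$ by Eq.(6), and use $r(a)$ as a trial distribution for the remaining integral. This yields

$$F(z)\le\mathrm{KL}(r(a)\|\phi)+\left\langle h(K_a^tK_a)+\tfrac12\|T(a,\mu_b)-z\|^2\right\rangle_{r(a)}+\tfrac12\|\mu_b\|^2.$$

By Eqs.(17) and (3), the right side is at most $\bar F(r,\Lambda)$.

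*Step 2: choice of $\Sigma_b$.* Let $z=0$, let $\pi$ be the Bayes posterior, and put $\psi(b)=h(L_b^tL_b)$. The marginal of $b$ is $\pi(b)=e^{F(0)-\psi(b)}\phi(b)$. Its divergence from $\phi$ is nonnegative, so $\langle\psi\rangle_\pi\le F(0)$. The chain rule gives

$$\langle\mathrm{KL}(\pi(b|a)\|\phi)\rangle_{\pi(a)}\le\mathrm{KL}(\pi\|\phi)\le\bar F(\pi)=F(0).$$

Every conditional distribution $\pi(b|a)$ is centered normal. Hence, for some $a$, its covariance $\Sigma_b$ satisfies

$$\kappa(\Sigma_b)+4\langle\psi\rangle_{\mathcal N(0,\Sigma_b)}\le5F(0). \tag{18}$$

*Step 3: choice of $\Sigma_a$ and $\Lambda$.* For $b\sim\mathcal N(0,\Sigma_b)$, write $L_b=\sum_kg_kH_k$, with fixed real matrices $H_k$ and independent standard normal $g_k$. Take two independent copies $X_1,X_2$ of this random matrix, and set

$$\Sigma_a=(I+X_1^tX_1+X_2^tX_2)^{-1},\qquad\Lambda=(I+X_1X_1^t+X_2X_2^t)^{-1}.$$

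In this step, $\langle\cdot\rangle$ averages over $X_1,X_2$. Put $Z=(X_1+iX_2)/\sqrt2=\sum_k\zeta_kH_k$, where the $\zeta_k$ are independent standard complex normal. The positive semidefinite matrix $Z^*Z$ and its complex conjugate add up to $X_1^tX_1+X_2^tX_2$, and similarly for $ZZ^*$. Therefore

$$\Sigma_a\preceq(I+Z^*Z)^{-1},\qquad\Lambda\preceq(I+ZZ^*)^{-1}. \tag{19}$$

The Wirtinger derivative $\partial/\partial\zeta_k$ annihilates $Z^*$, so

$$\frac{\partial}{\partial\zeta_k}\,Z(I+Z^*Z)^{-1}=(I+ZZ^*)^{-1}H_k(I+Z^*Z)^{-1}.$$

Both the differentiated function and its derivatives are bounded. Gaussian integration by parts, $\langle\partial f/\partial\zeta_k\rangle=\langle\bar\zeta_kf\rangle$, together with Eq.(19) gives

$$\begin{aligned}\sum_k\langle\mathrm{tr}(\Lambda H_k\Sigma_aH_k^t)\rangle&\le\sum_k\langle\mathrm{tr}\{(I+ZZ^*)^{-1}H_k(I+Z^*Z)^{-1}H_k^t\}\rangle\\&=\langle\mathrm{tr}\{Z(I+Z^*Z)^{-1}Z^*\}\rangle\\&=\langle\mathrm{tr}\{I-(I+Z^*Z)^{-1}\}\rangle\le\langle\mathrm{tr}(I-\Sigma_a)\rangle.\end{aligned}$$

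Thus, on average, the last term of Eq.(12) is absorbed by the trace term of $\kappa(\Sigma_a)$. By Eqs.(5) and (18),

$$\begin{aligned}G(0)\le\langle\Psi\rangle&\le\kappa(\Sigma_b)+\langle h(X_1^tX_1+X_2^tX_2)+h(X_1X_1^t+X_2X_2^t)\rangle\\&\le\kappa(\Sigma_b)+4\langle\psi\rangle_{\mathcal N(0,\Sigma_b)}\le5F(0).\end{aligned}$$

*Step 4: general $z$.* In Eq.(11), fix the means at a minimizer in the definition of $J$, and start from a minimizer of $\Psi$. As a function of $\Sigma_a$, $\Psi$ has the form $\kappa(\Sigma_a)+\frac12\mathrm{tr}(\Sigma_aY)+\text{const.}$ with $Y\succeq0$. By Eqs.(4) and (5), adding $\frac12\mathrm{tr}(\Sigma_aL_{\mu_b}^tL_{\mu_b})$ and optimizing $\Sigma_a$ again raises the value by at most $h(L_{\mu_b}^tL_{\mu_b})$. The same argument for $\Sigma_b$ adds at most $h(K_{\mu_a}^tK_{\mu_a})$. Hence $G(z)\le G(0)+J(z)$. Finally, Eq.(6) shows that $F(0)\le F(z)$. (Q.E.D.)

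### 5.2 Variational Bayes Coefficient

**Theorem 2.** *For every bilinear $T$ and every $z^*$ in its image,*

$$F_{\rm VB}(z^*)=\tfrac\rho2\log n+O(1).$$

*If product distributions satisfy $\bar F(r_n)\le\frac\rho2\log n+O(1)$ along a sequence $n\to\infty$, then their means are bounded, and every limit point of the means lies in a rectangle of codimension $\rho$.*

(Proof) *Upper bound.* Given a slicing, take $\mu_a\in\mathcal A$ and $\mu_b=b_0$. Let $\Sigma_a$ equal $1$ along $\mathcal A$ and $1/n$ in the orthogonal directions, and define $\Sigma_b$ from $\mathcal B$ likewise. Let $\Lambda$ equal $1/n$ on $\mathcal C$ and $1$ on $\mathcal C^\perp$. By Eq.(13), all terms of Eqs.(11) and (12) are bounded except the log-determinants. Hence

$$\bar F(r,\Lambda)=\tfrac12(\mathrm{codim}\,\mathcal A+\mathrm{codim}\,\mathcal B+\dim\mathcal C)\log n+O(1). \tag{20}$$

For a rectangle we have $\Lambda=I$, which gives the upper bound.

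*Lower bound.* Let $r$ be a product with finite $\bar F(r)$. Let $\alpha_1^2\ge\dots\ge\alpha_p^2$ and $\beta_1^2\ge\dots\ge\beta_q^2$ be the eigenvalues of $\Sigma_a$ and $\Sigma_b$, with orthonormal eigenvectors $u_i$ and $u'_j$. Put $\alpha_0=\beta_0=1$, $u_0=\mu_a$, and $u_0'=\mu_b$. Let $c_{ij}=T(u_i,u_j')$, except that $c_{00}=T(\mu_a,\mu_b)-z^*$. Independence gives

$$\langle\|T(a,b)-z^*\|^2\rangle_r=\sum_{i=0}^p\sum_{j=0}^q\alpha_i^2\beta_j^2\|c_{ij}\|^2. \tag{21}$$

Write $\omega=\prod_i\alpha_i\prod_j\beta_j$.

Consider a sequence of products with bounded second moments for which Eq.(21) is at most $\epsilon^2$, where $\epsilon\to0$. Pass to a subsequence along which all $u_i,u_j'$ converge. The limit $w^*$ of the means is a true parameter. Let $\rho^*\ge\rho$ be the least codimension of a rectangle through $w^*$. We claim that

$$\omega=O(\epsilon^{\rho^*}). \tag{22}$$

Let $0\le k\le p$ and $0\le l\le q$ with $k+l>p+q-\rho^*$. Consider the affine subspaces through the two components of $w^*$ directed by the limits of $u_1,\dots,u_k$ and of $u_1',\dots,u_l'$. Their product has codimension below $\rho^*$, so it is not a rectangle. Hence some $c_{ij}$ with $i\le k$ and $j\le l$ has a nonzero limit. By Eq.(21),

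$$\alpha_k\beta_l\lesssim\alpha_i\beta_j=O(\epsilon).$$

Apply this to $k=\max(p-\rho^*+e,0)$ and $l=\max(q+1-e,0)$ for $e=1,\dots,\rho^*$. No positive value of $k$ or of $l$ is repeated, and the unused factors of $\omega$ are bounded. Multiplying the estimates proves Eq.(22).

Now take the supremum of $\omega/\epsilon^\rho$ over all means, covariances, and $\epsilon>0$ such that $\langle\|a\|^2+\|b\|^2\rangle\le t^2$ and Eq.(21) is at most $\epsilon^2$. It is finite by Eq.(22). It is also monotone and semialgebraic in $t$, hence at most $C(1+t)^C$ for some $C$.

For a given $r$, put $t^2=\langle\|a\|^2+\|b\|^2\rangle_r$ and $\epsilon^2=\langle\|T-z^*\|^2\rangle_r+1/n$. By Eq.(3),

$$\begin{aligned}\bar F(r)&\ge\tfrac12t^2-\log\omega+\tfrac12n\epsilon^2-O(1)\\&\ge\tfrac\rho2\log n+\{\tfrac12t^2-C\log(1+t)\}+\tfrac12\{n\epsilon^2-\rho\log(n\epsilon^2)\}-O(1).\end{aligned}$$

Both braces are bounded below, which proves the lower bound.

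If $\bar F(r_n)\le\frac\rho2\log n+O(1)$, the second line shows that $t$ and $n\epsilon^2$ are bounded. The first line then gives $\omega\gtrsim\epsilon^\rho$. So Eq.(22) forces $\rho^*=\rho$ at every limit point. (Q.E.D.)

### 5.3 Bayes Coefficient

**Theorem 3.** *For every bilinear $T$ and every $z^*$ in its image,*

$$\tfrac\tau2\log n-\tau\log\log n-O(1)\le F(z^*)\le G(z^*)\le\tfrac\nu2\log n+O(1).$$

*Consequently, $G(z^*)\le2F(z^*)+O(\log\log n)$, and all limit points of $2F(z^*)/\log n$ lie in $[\nu/2,\nu]$.*

(Proof) The second inequality is part of Theorem 1, and the third follows from Eq.(20). The first is proved in Appendix A. The consequences follow from $\nu\le2\tau$. (Q.E.D.)

### 5.4 Exact Coefficients of the ARD

We now specialize to Eq.(9), with $z^*=VX^*$. Call a set $R$ of sites *feasible* if the columns of $z^*$ lie in the span of $V_R=(v_m)_{m\in R}$. Let $s$ be the least size of a feasible set.

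In the statements about the Bayes estimation, we allow the $b_m$ to be independent with any common density that is $\asymp|b_m|^{\gamma-1}$ on $[-1,1]$, where $\gamma>0$. The normal prior has $\gamma=1$. Define

$$g(R)=U\,\mathrm{rank}\,V_R+\gamma(M-|R|),\qquad 2\lambda=\min_{R\ \rm feasible}g(R). \tag{23}$$

A feasible set attaining this minimum is called *optimal*. Let $\theta$ be the largest number of sets in a strictly increasing chain of optimal sets.

**Theorem 4.** *Assume that no $v_m$ is zero.*

*(a) With normal priors, $F_{\rm VB}(z^*)=\frac12(M+Us)\log n+O(1)$. The same holds if all elements of $a$ and $b$ are required to be independent, as in [1].*

*(b) $F(z^*)=\lambda\log n-(\theta-1)\log\log n+O(1)$.*

(Proof) (a) Fix $b$ at the indicator of a smallest feasible set. Fix the corresponding rows of $a$ so that $VBa=z^*$, and leave the other rows free. This rectangle has codimension $M+Us$. It is parallel to the axes, so the distribution in Eq.(20) factorizes completely. By Theorem 2, it remains to show that $\rho\ge M+Us$.

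Take any rectangle, and put $d=\dim\mathcal B$. Let $\mathcal E(\mathcal B)\subset\mathbb R^M$ be the span of the rows of the matrices $VB$, $b\in\mathcal B$. Each column of a difference of two points of $\mathcal A$ is orthogonal to this space. So $\mathrm{codim}\,\mathcal A\ge U\dim\mathcal E(\mathcal B)$.

If $b_m$ is not constant on $\mathcal B$, intersecting with $\{b_m=0\}$ lowers $\dim\mathcal B$ by one. It lowers $\dim\mathcal E(\mathcal B)$ by at least one, because $v_m\ne0$. After $d$ such steps we reach a point, whose support is feasible and hence has rank at least $s$. Therefore

$$\mathrm{codim}\,\mathcal A+\mathrm{codim}\,\mathcal B\ge U(s+d)+M-d\ge M+Us. \tag{24}$$

(b) Integrating out $a$ shows that $e^{-F(z^*)}$ is the prior average over $b$ of

$$\det(I+nVB^2V^t)^{-U/2}\,e^{-\chi(b)/2},$$

where

$$\chi(b)=\min_a\{n\|VBa-z^*\|^2+\|a\|^2\}=n\,\mathrm{tr}\{z^{*t}(I+nVB^2V^t)^{-1}z^*\}.$$

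Put $\ell=\lceil\frac12\log n\rceil$ and $R_j=\{m:|b_m|>e^{-j-1}\}$ for $0\le j<\ell$. We divide the $b$ space into cells according to the chain $R_0\subset\dots\subset R_{\ell-1}$. Let $j_m$ be the number of levels $j$ with $m\notin R_j$. We estimate three factors on each cell.

*Prior mass.* It is $\asymp e^{-\gamma\sum_mj_m}=e^{-\gamma\sum_j(M-|R_j|)}$. This remains true under the restriction $\max_m|b_m|\le1$.

*Determinant.* By the Cauchy-Binet formula,

$$\det(I+nVB^2V^t)^{1/2}\asymp\max_{R}\prod_{m\in R}\sqrt n|b_m|,$$

where $R$ ranges over the sets with linearly independent columns. For such $R$,

$$\sum_{m\in R}(\ell-j_m)=\sum_j|R\cap R_j|\le\sum_j\mathrm{rank}\,V_{R_j}.$$

Equality holds for a basis of $R_{\ell-1}$ built successively along the chain. Thus the square root of the determinant is $\gtrsim\exp(\sum_j\mathrm{rank}\,V_{R_j})$, and the reverse estimate holds if $\max_m|b_m|\le1$.

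*Data term.* If $R_0$ is feasible, a fixed solution supported on $R_0$ shows that $\chi(b)\lesssim1$. If $R_j$ is infeasible, there is a unit vector $u$ orthogonal to $V_{R_j}$ with $\|u^tz^*\|\gtrsim1$. The Cauchy-Schwarz inequality gives

$$\chi(b)\ge\frac{n\|u^tz^*\|^2}{1+n\|BV^tu\|^2}\gtrsim e^{2j}.$$

The infeasible levels come first in the chain. If there are $k$ of them, it follows that $e^{-\chi(b)/2}\lesssim e^{-(2\lambda+1)k}$.

Combining the three estimates, we find $c>0$ such that a chain with exactly $d$ non-optimal levels contributes

$$\lesssim e^{-2\lambda\ell-cd}. \tag{25}$$

A chain is determined by its distinct members and their multiplicities. So there are $\lesssim(d+1)^{M+1}\ell^{\theta-1}$ such chains, and summing over $d$ gives $e^{-F}\lesssim e^{-2\lambda\ell}\ell^{\theta-1}$. Conversely, there are $\gtrsim\ell^{\theta-1}$ chains with $d=0$, and each contributes $\gtrsim e^{-2\lambda\ell}$. (Q.E.D.)

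### 5.5 Source Localization

Assume that $M>N$ and that any $N$ columns of $V$ are linearly independent. Let the set $S$ of nonzero rows of $X^*$ have size $s<N$. Assume also that every feasible set with fewer than $N$ sites contains $S$.

The last assumption holds if the nonzero rows of $X^*$ are linearly independent, and also for almost every $X^*$ supported on $S$. Indeed, $v_m$ is outside the span of $V_R$ whenever $m\notin R$ and $|R|<N$.

**Theorem 5.** *Under these assumptions, the following hold for the observed data as $n\to\infty$.*

*(a) If $U\ge2$ and the priors are normal, the globally optimal VB estimator $\mathrm{diag}(\mu_b)\mu_a$ converges to $X^*$ in probability, for either factorization in Theorem 4(a).*

*(b) If $\gamma(M-s)\le U(N-s)$, then for every $\delta>0$ the Bayes posterior probability of $\|X-X^*\|>\delta$ converges to zero in probability.*

*(c) If $\gamma(M-s)>U(N-s)$, the Bayes posterior eliminates no site:*

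$$\lim_{\delta\to0}\limsup_{n\to\infty}\left\langle\Pr\left(\min_m\|x_m\|<\delta\ \middle|\ y_1,\dots,y_n\right)\right\rangle_{\rm data}=0.$$

(Proof) (a) Since $U\ge2$, equality in Eq.(24) requires $\mathcal B$ to be a single point whose support is feasible and has rank $s$. By the assumptions, this support is $S$. Hence $Ba=X^*$ on every rectangle of codimension $\rho$. Along any sequence of data with bounded $\xi$, Eq.(15) shows that the VB posteriors satisfy the hypothesis of Theorem 2 with sample size $n/2$. The estimator therefore tends to $X^*$ along every such sequence. Since the law of $\xi$ does not depend on $n$, this proves (a).

For (b) and (c), Eq.(15) and Theorem 4(b) bound the posterior probability of any event by $O(e^{2\|\xi\|^2})$ times its noise-free posterior probability at sample size $n/2$. So it suffices to treat the noise-free posterior.

A feasible set of size $k<N$ has $g=Uk+\gamma(M-k)$. Among the larger sets, only the full set attains the least value $UN$. Moreover, $(N-k)/(M-k)$ is less than one and strictly decreasing in $k$. Hence the optimal sets are:

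- $S$ alone, if $\gamma(M-s)<U(N-s)$;
- $S$ and the full set, if equality holds;
- the full set alone, otherwise.

By Eq.(25) and the subsequent count, the posterior probability of at least $j$ non-optimal levels is $\lesssim e^{-cj/2}$, uniformly in $n$.

(b) Fix $j$. On the event $R_j\not\subset S$, the set $S$ occupies at most $j$ levels. In the strict case, at least $\ell-j$ levels are then non-optimal, so the probability of the event tends to zero. In the case of equality, $\theta=2$, and the event contains only $\lesssim(j+1)(d+1)^{M+1}$ chains with $d$ non-optimal levels. Its probability is then $O((j+1)/\ell)$. Thus $b_m\to0$ under the posterior for every $m\notin S$.

Multiplying the prior of $a$ by $e^{\|a\|^2/4}$ amounts, up to a constant, to replacing $V$ by $\sqrt2V$. This changes neither $\lambda$ nor $\theta$, so the posterior mean of $e^{\|a\|^2/4}$ is bounded. Hence $x_m\to0$ for $m\notin S$. Also, the posterior probability of $\|VX-z^*\|>\delta$ is at most $e^{F-n\delta^2/2}$, which tends to zero. Since $V_S$ has full column rank, $X\to X^*$.

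(c) Outside an event of probability $\lesssim e^{-cj/2}$, the set $R_j$ is full, that is, $|b_m|>e^{-j-1}$ for all $m$. The assumptions on $V$ provide a vector $u\in\ker V$ with no zero element. Given $b$, each column of $a$ is normal with covariance $(I+nBV^tVB)^{-1}$. This matrix dominates the orthogonal projection onto the line spanned by $B^{-1}u$. So each element of $x_m$ is conditionally normal with variance at least $u_m^2/\|B^{-1}u\|^2\gtrsim e^{-2j}$. Therefore

$$\Pr(\min_m\|x_m\|<\delta)\lesssim e^{-cj/2}+\delta e^j.$$

Let $n\to\infty$, then $\delta\to0$, and finally $j\to\infty$. (Q.E.D.)

## 6 Discussion

### 6.1 Features

*Cause of the VB error.* In the ARD with normal priors, Theorem 4 shows that the limit of $F_{\rm VB}/F$ is at least $(M+Us)/(UN)$, which is unbounded in $M$. The VB approach pays for every site, while the Bayes estimation never pays for more than the $NU$ outputs.

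The same mechanism accounts for the excess in every bilinear model. Take a slicing that attains $\tau$, and discard the output directions in $\mathcal C$. Then $\mathcal A\times\mathcal B$ becomes a rectangle of codimension at most $\tau$. By Theorems 2 and 3, removing at most $\tau$ output directions brings the VB coefficient down to at most the Bayes coefficient of the original model.

*Free energy and localization.* A better approximation of the free energy need not give better localization. In Theorem 5(c), the Bayes coefficient is $NU/2$, as in a regular model, and the posterior does not find the sources. The VB estimator finds them there, so its sparsity in this regime comes from the approximation. To make the exact posterior consistent, the exponent of the hyperprior must satisfy $\gamma\le U(N-s)/(M-s)$.

*Sharpness.* The factor two in Theorem 3 cannot be improved. Dropping the last term of Eq.(12) and using Eqs.(4) and (17) gives $G\ge J$. For the scalar model $T=ab$ with $z^*=1$, we have $J\ge\log n-O(1)$ and $F=\frac12\log n+O(1)$.

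The term $J$ cannot be omitted from Theorem 1. For $T=a^tb$ on $\mathbb R^p\times\mathbb R^p$, $n=1$, and $z=\sqrt p$, Eq.(6) gives $F=\frac12\log p+O(1)$. The first line of Eq.(11), however, is at least $\sqrt p-\frac12$. We do not claim that the constant five is optimal.

*Other models.* For rational $T$ and $z^*=0$, the integer $\rho$ is computable in deterministic polynomial time [12]. For example, consider matrix factorization with $H$ hidden units, zero truth, and an arbitrary pattern of observed entries. Let $k$ be the size of a maximum matching in the pattern. The matching gives a bilinear form of rank $Hk$, so $\rho\ge Hk$. A minimum vertex cover gives a rectangle of codimension $Hk$ by König's theorem. Hence the VB coefficient is $Hk/2$.

### 6.2 Proposal

We propose to use Eq.(10) in place of the VB free energy when the marginal likelihood of an ill-posed model is needed. Every iterate gives a valid bound, and the exact block updates are

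$$\Sigma_a^{-1}=I+nL_{\mu_b}^tL_{\mu_b}+n\langle L_{b-\mu_b}^t\Lambda L_{b-\mu_b}\rangle_{r(b)},\qquad\mu_a=n\Sigma_aL_{\mu_b}^tz,$$

$$\Sigma_b^{-1}=I+n\langle K_a^t\Lambda K_a\rangle_{r(a)},\qquad\mu_b=n\left(I+n\langle K_a^tK_a\rangle_{r(a)}\right)^{-1}K_{\mu_a}^tz,$$

together with the update of $\Lambda$ in Section 4.1. Started from a VB solution with $\Lambda=I$, they can only improve its bound.

For $z\ne0$, we do not claim convergence to the global minimum. For $z=0$, every local minimum of $\Psi$ is global. To see this, join two choices of each of $\Sigma_a,\Sigma_b,\Lambda$ by a path $\sum_ie^{tc_i}u_iu_i^t$, $0\le t\le1$, obtained by simultaneous diagonalization by congruence. Along it, $\Psi$ is an affine function plus a nonnegative combination of exponentials, and hence is convex. The constraint $\Lambda\preceq I$ is preserved because each $x^t\Lambda x$ is convex along the path.

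## 7 Conclusions and Future Work

We have shown that a relaxed VB free energy approximates the Bayes free energy of any bilinear model with normal noise and priors. The factor is five at the zero signal, and asymptotically two at any realizable truth. We have also determined the VB coefficient of all these models, and the Bayes coefficient and localization threshold of the ARD.

Theorem 1 has a counterpart over finite fields, where the slice rank of a trilinear form is comparable to its analytic rank [13, 14]. Indeed, $e^{-F(0)}$ equals the expectation of $\exp(i\sqrt n\,c^tT(a,b))$ over standard normal $a,b,c$. Theorem 1 thus determines the logarithm of the characteristic function of every trilinear Gaussian form within a factor of five. We know of no earlier estimate of this kind. Its proof follows a plan similar to Lampert's finite-field argument [15], and Step 3 is a Gaussian analogue of Flanders' argument for spaces of matrices of bounded rank [16]. For $z^*=0$, the weaker coefficient $\nu/6$ in place of $\tau$ in Theorem 3 can be assembled, for compactly supported priors, from [13] and the bound on log canonical thresholds in [17].

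The covariance updates are a regularized form of operator scaling. The zero-truth case of Theorem 2 is close to the known characterizations of noncommutative rank by capacity and by free probability [12, 18]. Logarithmic charges for the output variance appear in Bethe free energies for large random models, where they have been related to learning the noise level [19, 20]. The decomposition in Theorem 4(b) follows the method of Hepp sectors [21]. Theorem 5(a) parallels the noiseless global optimality of sparse Bayesian learning [22], and the transition in Theorem 5(b, c) resembles that in overfitted mixtures [23].

Finding the best constant in Theorem 1, extending it to three or more factors, and evaluating the generalization error of the relaxed estimator are future work.

## A Proof of the Lower Bound in Theorem 3

Put $\epsilon=n^{-1/2}\le1/e$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $L_b$, continued by zeros, and let $\eta_i=\max(\sigma_i,\epsilon)$. For $t\ge1$, define

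$$\Omega_t=\{b:\|b\|\le t,\ \text{and}\ \|L_ba-z^*\|\le t\epsilon\ \text{for some}\ \|a\|\le t\}.$$

Integrate out $a$ by Eq.(6). If $b\notin\Omega_{t-1}$, then either $\|b\|^2$ or the minimum in that formula exceeds $(t-1)^2$. Therefore

$$e^{-F(z^*)}\lesssim\sum_{t=1}^\infty e^{-(t-1)^2/2}\int_{\Omega_t}\prod_{i=1}^\tau\frac\epsilon{\eta_i}\,db.$$

It suffices to show that, with constants independent of $t$ and $\epsilon$,

$$\int_{\Omega_t}\prod_{i=1}^\tau\frac\epsilon{\eta_i}\,db\lesssim t^{O(1)}\{\epsilon\log(1/\epsilon)\}^\tau. \tag{26}$$

*Step 1: Schur complements.* Fix $b\in\Omega_t$ and a corresponding $a$. Let $k=0$ or $\sigma_k>\epsilon$. Choose a $k\times k$ submatrix $L_{11}$ of $L_b$ with the largest absolute determinant. After permuting rows and the first $p$ columns, write

$$\tilde L_b=(L_b,-z^*)=\begin{pmatrix}L_{11}&L_{12}\\L_{21}&L_{22}\end{pmatrix},\qquad P=(-L_{21}L_{11}^{-1},\ I),\qquad Q=\begin{pmatrix}-L_{11}^{-1}L_{12}\\I\end{pmatrix}.$$

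Let $W=L_{22}-L_{21}L_{11}^{-1}L_{12}$. Then $P\tilde L_b=(0,W)$ and $\tilde L_bQ=\binom0W$. With the positions of the submatrix fixed, $W$ is a rational function of $b$, with differential

$$\beta\mapsto P(L_\beta,0)Q. \tag{27}$$

The largest absolute $j\times j$ minor of $L_b$ is $\asymp\sigma_1\cdots\sigma_j$. Cramer's rule therefore gives $\|P\|\lesssim1$ and, for $k\ge1$, $\|L_{11}^{-1}\|\lesssim1/\sigma_k<1/\epsilon$. It also shows that, apart from their last columns, $Q$ is $O(1)$ and $W$ is $O(\sigma_{k+1})$. For the last columns, substitute $-z^*=(L_ba-z^*)-L_ba$. Altogether,

$$\|P\|\lesssim1,\qquad\|Q\|\lesssim t,\qquad\|W\|\lesssim t\eta_{k+1}. \tag{28}$$

*Step 2: a small $W$ has a differential of high rank.* Let $k<\tau$. Consider all $b$ with $\|b\|\le t$, and all matrices $P,Q$ that have the displayed identity blocks and obey the bounds in Eq.(28). Their other entries are arbitrary. On this compact set, consider the sum of $\|\tilde L_bQ\|$ and the $(\tau-k)$-th singular value of the map (27).

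Suppose this sum vanishes somewhere. Put

$$\mathcal A=\{a:\tbinom a1\in\mathrm{range}\,Q\},\qquad\mathcal B=b+\{\beta:P(L_\beta,0)Q=0\},\qquad\mathcal C=\ker P.$$

This is a slicing with $b_0=b$, $\mathrm{codim}\,\mathcal A=\dim\mathcal C=k$, and $\mathrm{codim}\,\mathcal B<\tau-k$, contradicting the definition of $\tau$.

The minimum of the sum is therefore a positive monotone semialgebraic function of $t$. There are finitely many choices of $k$ and of positions. Hence there is $\delta=\delta(t)\in(0,1]$ with $1/\delta\lesssim t^{O(1)}$ and the following property: whenever $\|W\|\le\delta$, the differential of $W$ has at least $\tau-k$ singular values not smaller than $\delta$.

*Step 3: choice of coordinates.* By Eq.(28), choose $\delta'\asymp\delta/t$ such that $\eta_{k+1}\le\delta'$ implies $\|W\|\le\delta$. For $b\in\Omega_t$, let $i_0$ be the number of indices $i\le\tau$ with $\eta_i>\delta'$.

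For $i_0<i\le\tau$, apply Step 1 with $k$ equal to the number of indices $j<i$ such that $\sigma_j>\epsilon$. Then $k\le i-1$ and $\eta_{k+1}=\eta_i$. The resulting Schur complement $W_i$ satisfies $\|W_i\|\le\delta$ and $\|W_i\|\lesssim t\eta_i$. Its differential has at least $\tau-i+1$ singular values not smaller than $\delta$.

Proceed in the order $i=\tau,\tau-1,\dots,i_0+1$. The singular value bound lets us choose an entry $f_i$ of $W_i$ whose gradient is at distance $\gtrsim\delta$ from the span of the $\tau-i$ gradients already chosen. By the Cauchy-Binet formula, we can complete $(f_i)$ by $q-\tau+i_0$ coordinates of $b$ to a rational map $\Phi$ from $\mathbb R^q$ to itself. At the point $b$, it satisfies

$$|\det d\Phi|\gtrsim\delta^\tau,\qquad|f_i|\le1,\qquad\prod_{i=1}^\tau\frac\epsilon{\eta_i}\lesssim\left(\frac\epsilon{\delta'}\right)^{i_0}\prod_{i=i_0+1}^\tau\frac{t\epsilon}{\epsilon+|f_i|}. \tag{29}$$

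*Step 4: integration.* The pair $(i_0,\Phi)$ belongs to a finite list that depends on neither $t$ nor $\epsilon$. For each such rational map, the number of regular preimages of a point is uniformly bounded, by Bézout's theorem. Apply the area formula on the part of $\Omega_t$ where Eq.(29) holds for a given pair. The integral over that part is

$$\lesssim t^{O(1)}\epsilon^{i_0}\left(\int_{-1}^1\frac{\epsilon\,dx}{\epsilon+|x|}\right)^{\tau-i_0}\lesssim t^{O(1)}\{\epsilon\log(1/\epsilon)\}^\tau.$$

These parts cover $\Omega_t$, which proves Eq.(26). (Q.E.D.)

## References

1. Nakajima, S., Watanabe, S.: Analytic Solution of Hierarchical Variational Bayes in Linear Inverse Problem. In: Proc. of ICANN. (2006)
2. Watanabe, S.: Algebraic Geometry and Statistical Learning Theory. Cambridge University Press (2009)
3. Attias, H.: Inferring Parameters and Structure of Latent Variable Models by Variational Bayes. In: Proc. of UAI. (1999)
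4. Wei, S., Lau, E.: Variational Bayesian Neural Networks via Resolution of Singularities. arXiv:2302.06035 (2023)
5. Aoyagi, M., Watanabe, S.: Stochastic Complexities of Reduced Rank Regression in Bayesian Estimation. Neural Networks **18** (2005) 924–933
6. Nakajima, S., Watanabe, S.: Variational Bayes Solution of Linear Neural Networks and Its Generalization Performance. Neural Computation **19** (2007) 1112–1153
7. Nakajima, S., Sugiyama, M., Babacan, S.D., Tomioka, R.: Global Analytic Solution of Fully-observed Variational Bayesian Matrix Factorization. J. Mach. Learn. Res. **14** (2013) 1–37
8. Bhattacharya, A., Pati, D., Plummer, S.: Evidence Bounds in Singular Models: Probabilistic and Variational Perspectives. arXiv:2008.04537 (2020)
9. Sato, M., Yoshioka, T., Kajihara, S., Toyama, K., Goda, N., Doya, K., Kawato, M.: Hierarchical Bayesian Estimation for MEG Inverse Problem. NeuroImage **23** (2004) 806–826
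10. Fortin, M., Reutenauer, C.: Commutative/Noncommutative Rank of Linear Matrices and Subspaces of Matrices of Low Rank. Sém. Lothar. Combin. **52** (2004) B52f
11. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
12. Garg, A., Gurvits, L., Oliveira, R., Wigderson, A.: Operator Scaling: Theory and Applications. Found. Comput. Math. **20** (2020) 223–290
13. Cohen, A., Moshkovitz, G.: Structure vs. Randomness for Bilinear Maps. Discrete Analysis (2022)
14. Adiprasito, K., Kazhdan, D., Ziegler, T.: On the Schmidt and Analytic Ranks for Trilinear Forms. arXiv preprint (2021)
15. Lampert, A.: Slice Rank and Analytic Rank for Trilinear Forms. arXiv preprint (2024)
16. Flanders, H.: On Spaces of Linear Transformations with Bounded Rank. J. London Math. Soc. **37** (1962) 10–16
17. de Fernex, T., Ein, L., Mustață, M.: Bounds for Log Canonical Thresholds with Applications to Birational Rigidity. Math. Res. Lett. **10** (2003) 219–236
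18. Hoffmann, J., Mai, T., Speicher, R.: Computing the Noncommutative Inner Rank by Means of Operator-Valued Free Probability Theory. arXiv preprint (2023)
19. Krzakala, F., Manoel, A., Tramel, E.W., Zdeborová, L.: Variational Free Energies for Compressed Sensing. In: Proc. of ISIT. (2014)
20. Kabashima, Y., Krzakala, F., Mézard, M., Sakata, A., Zdeborová, L.: Phase Transitions and Sample Complexity in Bayes-Optimal Matrix Factorization. arXiv:1402.1298 (2014)
21. Panzer, E.: Hepp's Bound for Feynman Graphs and Matroids. Ann. Inst. Henri Poincaré D **10** (2023) 31–119
22. Wipf, D.P., Rao, B.D.: An Empirical Bayesian Strategy for Solving the Simultaneous Sparse Approximation Problem. IEEE Trans. Signal Process. **55** (2007) 3704–3716
23. Rousseau, J., Mengersen, K.: Asymptotic Behaviour of the Posterior Distribution in Overfitted Mixture Models. J. R. Stat. Soc. B **73** (2011) 689–710
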